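# Tight Coreset Bounds for Local Minima of Euclidean $(k,z)$-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coresets that need to preserve the $(k,z)$-clustering cost only at its local minima. Hu, Huang, Li, and Xu (2026) showed that preserving the cost of every center set in Euclidean space takes $\widetilde\Theta(\min\{k^{(2z+2)/(z+2)}\varepsilon^{-2},\,k\varepsilon^{-z-2}\})$ points. Their hard queries are not locally optimal.

We determine how far this size can be reduced for local minima. Fix $z\ge1$, let $0<\varepsilon<1$, and assume $k\ge\log^{4z+5}(2/\varepsilon)$. For weighted inputs of unrestricted dimension, the optimal worst-case size of a nonnegatively weighted subset with this guarantee is $\widetilde\Theta(\Phi)$, where
$$
\Phi=\begin{cases}
k^{2z/(z+1)}\,\varepsilon^{-2}, & k\le\varepsilon^{-z-1},\\
k^{4/3}\,\varepsilon^{-2(z+1)/3}, & \varepsilon^{-z-1}\le k\le\varepsilon^{-z-4},\\
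k\,\varepsilon^{-z-2}, & k\ge\varepsilon^{-z-4}.
\end{cases}
$$
For $k$-means, $\Phi=\min\{k^{4/3}\varepsilon^{-2},k\varepsilon^{-4}\}$. The exponent $3/2$ therefore drops to $4/3$, and no further.

The lower bound uses self-reinforcing assignments to build a dataset whose local minima can be programmed against any small subset. The upper bound shows that sensitivity sampling suffices, because a center in equilibrium has a shorter description than an arbitrary center.

## 1 Introduction

We ask how much of the optimal size of Euclidean clustering coresets is forced by locally optimal solutions. The power $z\ge1$ is fixed, and implicit constants depend only on $z$. Tildes hide powers of $\Lambda:=\lceil\log_2(2k/\varepsilon)\rceil$.

**$(k,z)$-clustering.** A dataset is a finite set $X\subset\mathbb R^d$ with weights $u_p>0$. The cost of centers $C=(c_1,\dots,c_k)$ is
$$\mathrm{cost}(X,C)=\sum_{p\in X}u_p\,d^z(p,C),\qquad d(p,C)=\min_i\|p-c_i\|.$$
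Call $C$ *stationary* for $X$ if, under some nearest-center assignment, every center minimizes the cost of its own cell. For $z=2$, these are the fixed points of Lloyd's algorithm.

Freezing a nearest-center assignment gives a convex upper bound on the cost that is exact at $C$. Hence every local minimum is stationary. If no point has a tie, this bound is exact near $C$, so a stationary $C$ is a local minimum.

**Coresets.** A *strong* coreset approximates the cost of every $C$. We consider the following relaxation.

**Definition 1.1 (Local coreset).** A *local $\varepsilon$-coreset* of $X$ is a subset $S\subseteq X$ with weights $w\ge0$ such that
$$|\mathrm{cost}(S,C)-\mathrm{cost}(X,C)|\le\varepsilon\,\mathrm{cost}(X,C)\tag{1}$$
at every local minimum $C$ of $\mathrm{cost}(X,\cdot)$ on $(\mathbb R^d)^k$.

**Coreset sizes.** For strong coresets, the upper bounds of [CLSS22, CLSSS22, HLW24] are now known to be tight. Huang, Li, and Wu [HLW24] proved this for large $\varepsilon$, and Hu, Huang, Li, and Xu [HHLX26] proved it for all $\varepsilon$. Prabhu, Schwiegelshohn, and Shyam [PSS26b] independently obtained the bounds for $k$-median and $k$-means, allowing points outside the input. The logarithmic loss was reduced in [HLW26].

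In the hard queries of [HHLX26], the adjustable centers lie outside the convex hulls of their cells, so they are not stationary. That proof leaves open whether $\widetilde O(k\varepsilon^{-2})$ points suffice for all solutions at which local optimization can stop.

> **Problem 1.** *Is a superlinear dependence on $k$ still necessary for local minima? What is the optimal size of a local coreset?*

### 1.1 Our Contributions

Let $\Phi=\Phi(k,\varepsilon)$ be the function in the abstract. Table 1 compares it with the strong bounds.

| Objective | All center sets (previous results) | Local minima (this work) |
|---|---|---|
| $k$-means | $\min\{k^{3/2}\varepsilon^{-2},\,k\varepsilon^{-4}\}$ | $\min\{k^{4/3}\varepsilon^{-2},\,k\varepsilon^{-4}\}$ |
| $k$-median | $\min\{k^{4/3}\varepsilon^{-2},\,k\varepsilon^{-3}\}$ | $k\varepsilon^{-2}+\min\{(k/\varepsilon)^{4/3},\,k\varepsilon^{-3}\}$ |
| Any $z$, with $k\le\varepsilon^{-z-1}$ | $k^{2-2/(z+2)}\varepsilon^{-2}$ | $k^{2-2/(z+1)}\varepsilon^{-2}$ |

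*Table 1: Optimal sizes up to polylogarithmic factors. The new lower bounds assume $k\ge\log^{4z+5}(2/\varepsilon)$.*

**Theorem 1.2 (Lower bound).** Fix $z\ge1$. For every $0<\varepsilon<1$ and every integer $k\ge\log^{4z+5}(2/\varepsilon)$, there is a Euclidean dataset with integer weights all of whose local $\varepsilon$-coresets have size $\widetilde\Omega(\Phi)$. This holds even if (1) is required only at local minima with $k$ nonempty cells and no ties.

Some condition on $k$ is necessary. For $k=1$ and $z>1$, there is just one local minimum.

**Theorem 1.3 (Upper bound).** Fix $z\ge1$. For all $k\ge1$ and $0<\varepsilon<1$, every Euclidean dataset $X$ has a nonnegatively weighted subset $S$ of size $\widetilde O(\Phi)$ such that:

- (a) inequality (1) holds for every $C$ that is stationary for $X$;
- (b) $\mathrm{cost}(X,C)\le(1+\varepsilon)\,\mathrm{cost}(S,C)$ for every $C$ that is stationary for $S$.

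Part (b) says that a solution obtained by running Lloyd's algorithm to convergence on $S$ does not overfit. We do not claim that the size is optimal for (b) alone.

**Corollary 1.4 (Optimal size).** For fixed $z\ge1$, $0<\varepsilon<1$, and $k\ge\log^{4z+5}(2/\varepsilon)$, the optimal worst-case size of a local $\varepsilon$-coreset in unrestricted dimension is $\widetilde\Theta(\Phi)$.

For $k=\varepsilon^{-\alpha}$, local coresets are thus polynomially smaller than strong coresets when $0<\alpha<z+4$. For $\alpha\ge z+4$, local minima alone force the full strong-coreset size, up to polylogarithmic factors.

### 1.2 Technical Overview

**Revisiting the strong lower bound.** Suppose a center at distance $R$ from many unit-radius clusters can independently favor or disfavor $t$ of them. The framework of [HLW24, HHLX26] then yields about $ktR^{z-2}\varepsilon^{-2}$ necessary points, subject to $tR^z\lesssim k$ and $R\lesssim1/\varepsilon$. An arbitrary center achieves $t\approx R^2$.

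A stationary center must be pulled into place by its cell. A $1/t$ fraction of the cell at distance $R$ moves it by only $R/t$. This suggests $t\approx R$, which gives the first branch of $\Phi$.

**Programming local minima.** We add *switches*, which are points that several centers could serve. The center that receives a switch moves toward it and therefore keeps it. Choosing the assignments of the switches steers the centers while keeping them in equilibrium.

All these minima have almost the same cost, so by themselves they are easy to summarize. A second family of minima, which merges clusters, forces the coreset to put weight on the points we want to test.

**The middle range.** A center can control more than $R$ clusters if it serves little mass in each. Such a center can still capture heavily weighted coreset points. Optimizing this trade-off gives the other two branches of $\Phi$.

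**The upper bound.** Stationarity writes a center as a convex combination of data points. Sparsifying that combination and then correcting the residual reduces its description length from about $R^2$ to about $R$. This fails only for centers that serve little mass. We show that the points they capture are sandwiched by unions of prefixes of fixed orders, and we prove a tail bound for such unions.

### 1.3 Other Related Work

**Relaxed coresets and local minima.** Other relaxations include weak coresets [FMS07], stable coresets [CK26], and approximation preserving coresets [PSS26a]. The structure of local minima of $k$-means is studied in [QZC20]. Silva-Sánchez and Lederman [SL25] show that in noisy high-dimensional models almost every partition is a Lloyd fixed point, a form of the self-reinforcement used here.

**Sources of the techniques.** Separated copies, shared centers, and paired queries come from [HLW24, HHLX26]. A background center, combined with extra centers that produce a rectified gain on selected cells, appears in [HLW26], with Fourier analysis following [LWW21].

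The upper bound uses sensitivity sampling [FL11, BCPSS24] and the distance types of [CLSSS22, HLW24]. It also uses a standard ghost sample, localization by support (compare [HLW26]), Maurey's empirical method [Pis81], and perceptron covers [Zha02].

## 2 Optimal lower bound for local minima

This section proves Theorem 1.2. Until the final parameter choice, assume that $\varepsilon\le1/2$ and that $k$ exceeds a large constant. Put $\eta=\varepsilon k^{-4}$.

### 2.1 Construction of the dataset

Let $\mathcal U_r$ be the set of vectors in $\{0,\pm1\}^{2r}$ with exactly $r$ nonzero entries. The next lemma is proved in Section 2.4.

**Lemma 2.1 (Offsets).** There are an even integer $r$ with $\Lambda\le r=O(\Lambda^2)$ and vectors $x_1,\dots,x_Q\in\mathcal U_r$ with distinct supports such that:

- (i) for every $v\in\{\pm1\}^{2r}$ and $\varphi:\mathbb Z\to[-1,1]$, the averages of the vector $\varphi(\langle x,v\rangle)\,(1,x)$ over $\{x_1,\dots,x_Q\}$ and over $\mathcal U_r$ differ by at most $\eta$ in norm;
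- (ii) for uniform $v$, the signs $\chi_s(v)=\prod_{l:\,x_{s,l}\ne0}x_{s,l}v_l$ are unbiased and $2\Lambda$-wise independent.

Let $m$ be the power of two in $(k/512,k/256]$. Set
$$h_0=1+\log_2m,\qquad h=h_0+2r=O(\Lambda^2),\qquad K=r+1.$$
A *label* is one of the $m$ vectors in $\{\pm1\}^{h_0}$ whose first entry is $1$.

The positive integers $R,t,b,G$ will be chosen later. Write
$$n=bt,\qquad B=\lceil R^z\rceil,\qquad P=\frac R{3h},\qquad\rho=3t-R.$$
For a large constant $C_0$, we require $b\ge2$, $4\mid t$, and
$$R\ge C_0h^2,\quad 4R\le t\le \frac{R^2}9,\quad G\le \frac m2,\quad Gt^2\le256mR^2,\quad 3nB+2Gb+1\le \frac k2.\tag2$$

Take orthonormal vectors $e_j$, $f_l$, $\alpha_{g,\sigma}$, $\alpha'_{g,i}$, where $j\in[n]$, $0\le l\le h$, $g\in[G]$, $i\in[b]$, and $\sigma=\pm1$. Identify the span of $f_1,\dots,f_h$ with $\mathbb R^{h_0}\times\mathbb R^{2r}$. Write $e_T=\sum_{j\in T}e_j$ and $\bar e=(R/n)e_{[n]}$. One *copy* contains:

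- the *test points* $p_{j,\ell,s,\sigma}=Re_j+\sigma(\ell,x_s/K)$, for all labels $\ell$ and all $s\in[Q]$, each of weight $1/Q$;
- the *set switches* $\rho e_j+\alpha_{g,\sigma}$;
- the *sign switches* $\pm R_lf_l+\alpha'_{g,i}$, for $l\in[h]$;
- one *counterweight* $\bar e+Rf_0$.

The last three kinds are *control points*. Claim 2.3 fixes their weights and the numbers $R_l\in[R-h,R]$. All set switches will have equal weight, and the weight of a sign switch will depend only on $l$. The test points with index $j$ form *test cluster* $j$, which has mass $2m$.

The dataset $X$ consists of $B$ copies and $\lceil k/2\rceil$ *padding pairs*. A padding pair is two points of weight $1/k$ at distance $2$. We place these components so far apart that they do not interact.

### 2.2 A family of query center sets

**Resting copies and padding.** Group the points of a copy by their leading term: $Re_j$, $\rho e_j$, $\pm R_lf_l$, or $\bar e+Rf_0$. This gives $2n+2h+1\le3n$ clusters of radius at most $\sqrt h$, with centroids at least $R/2$ apart. Each cluster consists of equally weighted points equidistant from its centroid, so the centroid is its optimal center. A *resting* copy uses these centers.

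If the copies together use $k'\le k/2$ centers, we put two centers on each of the first $k-k'-\lceil k/2\rceil$ padding pairs. Every other pair gets its midpoint. The total is exactly $k$.

**The active copy.** A *configuration* specifies two things:

- for each $g\in[G]$, a partition of $[n]$ into sets $T_{g,1},\dots,T_{g,b}$ of size $t$;
- for each $(g,i)$, a *target* $y_{g,i}=(\ell_{g,i},v_{g,i})$, consisting of a label and a vector in $\{\pm1\}^{2r}$.

Different groups $g$ must use disjoint sets of labels. In the corresponding query, one copy is active and the others rest. The active copy has the centers
$$c_{g,i,\sigma}=e_{T_{g,i}}+\sigma Py_{g,i}+\tfrac13(\alpha_{g,\sigma}+\alpha'_{g,i}),\qquad c_0=\bar e+Hf_0 .$$
Every $c_{g,i,\sigma}$ has squared norm $\Gamma=t+R^2/(9h)+2/9\le R^2/4$. Define $H>0$ by
$$H^2=\Gamma+R^2/n-2R-2P(h_0-1/K).$$
Since $n\ge8R$ and $Ph_0\le R/3$, we have $1\le H\le R/2$ and $\Gamma-8R/3\le\|c_0\|^2\le\Gamma$.

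All test points have the same distance $D\asymp R$ from $c_0$. For $0\le\tau\le r$, let $d_\tau^2=D^2-2P(\tau+1)/K$.

**Claim 2.2 (Nearest centers).** The cell of $c_{g,i,\sigma}$ consists of:

- the test points $p_{j,\ell_{g,i},s,\sigma}$ with $j\in T_{g,i}$ and $\tau=\langle x_s,v_{g,i}\rangle\ge0$, which lie at distance $d_\tau$;
- the $t$ set switches $\rho e_j+\alpha_{g,\sigma}$ with $j\in T_{g,i}$;
- the $h$ sign switches $\sigma(y_{g,i})_lR_lf_l+\alpha'_{g,i}$.

The other points of the active copy belong to $c_0$. Each assignment has margin at least $2/3$ in squared distance. The cost of each control point is independent of the configuration.

*Proof.* For a test point $p=Re_j+o$, expanding the squares gives
$$\|p-c_{g,i,\sigma}\|^2-D^2=2R\,\mathbf 1[j\notin T_{g,i}]-2P\bigl(\langle o,\sigma y_{g,i}\rangle-h_0+1/K\bigr).$$
If the label or sign of $p$ does not match, the last bracket is at most $-1$. Otherwise it equals $(\tau+1)/K\le1$, and $\tau+1$ is odd. So the expression is negative exactly in the stated case, and its absolute value is at least $2P/K\ge1$. It is negative for at most one center, because the label determines $g$ and then $j$ determines $i$.

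The centers $c_{g,i,\sigma}$ have equal norms, so a switch prefers the one with the largest inner product. The stated center is the only one that maximizes the contributions of both terms of the switch. It wins by at least $2/3$ in squared distance.

To compare it with $c_0$, consider $\|c\|^2-2\langle p,c\rangle$. For a set switch, the stated center gives $\Gamma-2\rho-2/3$, while $c_0$ gives at least $\Gamma-8R/3-\rho/4$. This suffices because $\rho\ge11R$. For a sign switch, the values are $\Gamma-2PR_l-2/3$ and at least $\Gamma-8R/3$. In both cases the winning value is independent of the configuration.

Finally, the counterweight is at distance $R-H$ from $c_0$ and at least $R$ from the other centers. ∎

**Claim 2.3 (Equilibrium and costs).** The numbers $R_l$ and rational control weights can be fixed so that the following holds for every configuration, with query $C$.

- (i) There is a local minimum, with nonempty cells and no ties, at which each point's cost is $1\pm O(\eta)$ times its cost under $C$.
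- (ii) A resting copy costs $O(h^{z/2}nm)$, and $\mathrm{cost}(X,C)\lesssim h^{z/2}R^znm$.
- (iii) Changing the configuration changes $\mathrm{cost}(X,C)$ by $O(\eta R^znm)$.

*Proof.* A center that is not a data point is optimal for its cell exactly when it is the mean of the cell with coefficients $u_p\|p-c\|^{z-2}$.

*Exact equilibrium for ideal offsets.* First replace the uniform distribution on $\{x_s\}$ by the uniform distribution on $\mathcal U_r$. With $\tau=\langle x,v\rangle$, symmetry gives
$$\mathbb E\bigl[\mathbf 1_{\tau\ge0}\,d_\tau^{z-2}\bigr]=\omega,\qquad\mathbb E\bigl[\mathbf 1_{\tau\ge0}\,d_\tau^{z-2}\,x/K\bigr]=\omega\beta v,$$
where $\omega\asymp R^{z-2}$ and $\beta\in[0,1]$ do not depend on $v$.

Set $R_l=R-h$ for $l\le h_0$, and $R_l=R-\beta h$ otherwise. Choose the weights so that each set switch has coefficient $\omega$ and each sign switch has coefficient $\omega t/h$. In the cell of $c=c_{g,i,\sigma}$, each of the three kinds of points now has total coefficient $\omega t$. Dropping indices, their means are
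$$\tfrac Rte_T+\sigma(\ell,\beta v),\qquad\tfrac\rho te_T+\alpha,\qquad\sigma\tfrac Rhy-\sigma(\ell,\beta v)+\alpha'.$$
These sum to $3c$, so $c$ is optimal.

The test points left to $c_0$ are invariant under negating their offsets, and every test cluster loses the same mass. Their mean is therefore $\bar e$. Their mass $M_0\le2nm$ is independent of the configuration. Giving the counterweight the weight $M_0D^{z-2}H/(R-H)^{z-1}$ makes $c_0$ optimal.

*The actual offsets.* By Lemma 2.1(i), returning to $\{x_s\}$ changes the gradient of the cell cost by $O(\eta tR^{z-1})$ at $c$, and by $O(\eta nmR^{z-1})$ at $c_0$. Rounding the control weights to sufficiently close rationals preserves these bounds.

The Hessian of $\|p-\cdot\|^z$ dominates $zd^{z-2}(I-\theta\theta^\top)$, where $d$ and $\theta$ are the distance and unit direction to $p$. Consider a location within distance $1$ of $c$ or $c_0$, and the vectors from it to points of test clusters $j\ne j'$. They have length $O(R)$, and their coordinates in positions $(j,j')$ are $(R,0)+O(1)$ and $(0,R)+O(1)$. Their angle is thus bounded away from $0$ and $\pi$. The two Hessians sum to $\Omega(R^{z-2})I$.

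The cell of $c$ has mass at least $1/4$ in each of $t$ test clusters. The cell of $c_0$ has mass at least $m$ in each of $n$. Pairing clusters shows that the cell costs are strongly convex on these unit balls, with parameters $\Omega(tR^{z-2})$ and $\Omega(nmR^{z-2})$. Hence each cell's optimal center is within $O(\eta R)$ of the prescribed one.

Distances from points to centers in the active copy lie between $R/2$ and $O(R^2)$. Moving to the optimal centers changes squared distances by $O(\eta R^3)=O(1/k)$, so the assignment persists without ties. It changes each cost by a factor $1\pm O(\eta)$. This proves (i).

*Costs.* In the active copy, the set switches cost $O(Gn\omega t^2)$ and the sign switches cost $O(Gb\omega tR^2)$. By (2), both are $O(R^znm)$. So are the costs of the test points and the counterweight. Since all distances are at least $R/2$, a copy has mass $O(nm)$, and (ii) follows. Part (iii) follows from Claim 2.2 and Lemma 2.1(i). ∎

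### 2.3 Coreset error and parameter choice

Fix $(S,w)$ satisfying (1) at the local minima with nonempty cells and no ties. Extend $w$ by zero, and put $s_0=200|S|/(Bn)$.

**Claim 2.4 (Weight on the test points).** In some copy, the test points have total $w$-weight at most $7nm$, and there is a set $J$ of $n/4$ test clusters that each have $w$-weight at least $m/2$ and at most $s_0$ points of $S$.

*Proof.* Pair the test clusters within each copy, forming $\Pi=Bn/2$ *couples* of mass $4m$. For a set $F$ of couples, define $C_F$ as follows. Let all copies rest, replace the two centers of each couple in $F$ by their midpoint, and pad to $k$ centers.

The points of a merged couple have a common distance $D_1\in[R/2,0.8R]$ from the midpoint, which is their centroid. Every other center is at distance at least $R-1$ from them. All other points of the copies keep their centers. So $C_F$ is a local minimum with nonempty cells and no ties. Points outside $F$ cost no more than under $C_\emptyset$.

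Let $|F|\ge\Pi/100$. By Claim 2.3(ii) and (2), $\mathrm{cost}(X,C_\emptyset)\le\frac12D_1^zm|F|$. Also,
$$D_1^zw(F)\le\mathrm{cost}(S,C_F)\le D_1^zw(F)+\mathrm{cost}(S,C_\emptyset),$$
and the same holds for $X$ with $4m|F|$ in place of $w(F)$. Applying (1) with $\varepsilon\le1/2$ gives $m|F|<w(F)\le7m|F|$.

Thus fewer than $1\%$ of the couples have weight at most $m$. At most $1\%$ contain more than $s_0$ points of $S$. Call the remaining couples good. In at least $96\%$ of the copies, at least half of the couples are good. At most half of the copies have test weight above $7nm$. Choose a copy passing both tests, and take the heavier cluster from each of $n/4$ good couples. ∎

Make this copy active. Define
$$w_{j,\ell}(s)=\sum_\sigma w(p_{j,\ell,s,\sigma}),\qquad W_{j,\ell}=\sum_sw_{j,\ell}(s),\qquad F_{j,\ell}(v)=\sum_sw_{j,\ell}(s)\,\psi(\langle x_s,v\rangle),$$
where $\psi(\tau)=D^z-d_\tau^z$ for $\tau\ge0$ and $\psi(\tau)=0$ otherwise. By Claim 2.2, $\mathrm{cost}(S,C)$ equals a constant minus the *gain*
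$$\sum_{g,i}\ \sum_{j\in T_{g,i}}F_{j,\ell_{g,i}}(v_{g,i}).$$
Claim 2.3 and (1) imply that
$$\text{the gains of any two configurations differ by }O(\varepsilon h^{z/2}R^znm).\tag3$$

The next lemma is also proved in Section 2.4.

**Lemma 2.5 (Mean and fluctuation of the gain).** For uniform $v$, we have $\mathbb EF_{j,\ell}=\bar\psi W_{j,\ell}$, where $\bar\psi\gtrsim R^{z-1}/h^2$ is independent of $j$ and $\ell$. If $w_{j,\ell}$ has at most $q\le\varepsilon^{-2}$ nonzero entries, then
$$\mathbb E|F_{j,\ell}-\mathbb EF_{j,\ell}|\gtrsim \frac{R^{z-1}W_{j,\ell}}{h^4\sqrt q}.$$

Let $R_{\max}=c_1/(\varepsilon\Lambda^{z+8})$, for a small constant $c_1>0$. Since $h=O(\Lambda^2)$, the following would contradict (3):
$$\text{two gains differ by }\Omega\bigl(R^znm/(h^4R_{\max})\bigr).\tag4$$

**Proposition 2.6 (Detecting fluctuations).** Suppose (2) holds with $b=2$ and $G=m/2$, and $R\le R_{\max}$. Then $|S|\gtrsim Bnm\,(R_{\max}/R)^2$.

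*Proof.* Let $q=(R_{\max}/R)^2$. It suffices to rule out $s_0\le mq/4$, so assume this inequality.

Split the labels uniformly at random into ordered pairs $(\ell_g,\ell'_g)$. Draw independent uniform vectors $v_g,v'_g$, and set
$$\Delta_{g,j}=F_{j,\ell_g}(v_g)-F_{j,\ell'_g}(v'_g).$$
Given the labels, Jensen's inequality and independence yield
$$\mathbb E|\Delta_{g,j}|\ge\max\Bigl\{\bar\psi\,|W_{j,\ell_g}-W_{j,\ell'_g}|,\ \tfrac12\mathbb E|F_{j,\ell_g}-\mathbb EF_{j,\ell_g}|\Bigr\}.$$

Fix $j\in J$. The average of $W_{j,\ell}$ over the labels is at least $1/2$. For at least $3m/4$ labels, $w_{j,\ell}$ has at most $q$ nonzero entries.

- If at least half of the labels have $W_{j,\ell}\ge1/4$, then Lemma 2.5 applies to at least $m/4$ such labels.
- Otherwise, the mean absolute deviation of $W_{j,\ell}$ is at least $1/8$, so $\mathbb E|W_{j,\ell_g}-W_{j,\ell'_g}|\ge1/8$.

In both cases $\mathbb E|\Delta_{g,j}|\gtrsim R^{z-1}/(h^4\sqrt q)$. Fix an outcome with $\sum_{g,j}|\Delta_{g,j}|\gtrsim nmR^{z-1}/(h^4\sqrt q)$.

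For each $g$, sort the $n$ numbers $\Delta_{g,j}$. One half has constant sign, say nonnegative, with sum $A$. If the other half has sum $A'$, then $\sum_j|\Delta_{g,j}|\le3A+|A'|$. So one of the two halves, which we call $T_{g,1}$, satisfies
$$\Bigl|\sum_{j\in T_{g,1}}\Delta_{g,j}\Bigr|\ge\frac14\sum_j|\Delta_{g,j}|.$$
Exchange the two targets if necessary to make this sum nonnegative.

Let $T_{g,2}$ be the other half, with target $(\ell_g,v_g)$. Give $(g,1)$ the target $(\ell_g,v_g)$ in one configuration and $(\ell'_g,v'_g)$ in another. These two configurations satisfy (4). ∎

**Proposition 2.7 (Capturing a sparse coreset).** Suppose (2) holds, $b\ge4^7$ is a power of four, $G=16m/b$, and $R\le R_{\max}$. Then $|S|\gtrsim Btm$.

*Proof.* Since $BnG=16Btm$, it suffices to rule out $s_0\le G/4$. Assume this inequality. Let $W_J\ge nm/8$ be the total $w$-weight of the clusters in $J$.

Reserve the $G$ labels of smallest total weight as *spares*, one for each group. Together they have weight at most $(G/m)\cdot7nm\le W_J/8$. Let every group use only its spare label. Averaging over the vectors $v_{g,i}$ gives a configuration with gain at most $\bar\psi W_J/8$.

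Call $(j,\ell)$ an *edge* if $j\in J$, $\ell$ is not spare, and $W_{j,\ell}>0$. Give $\ell$ the *demand* $\lceil\deg(\ell)/t\rceil\le b/4$. The total demand is at most $m+|J|s_0/t\le Gb/8$.

Send each non-spare label to an independent uniform group. An edge $(j,\ell)$ *survives* if the group of $\ell$ has total demand at most $b$ and contains no other neighbor of $j$. The first condition fails with probability at most $(b/8)/(3b/4)=1/6$. The second fails with probability at most $s_0/G\le1/4$. So in some outcome the surviving edges have total weight at least $\frac7{16}W_J$.

In each group of total demand at most $b$, give every label as many indices $i$ as it demands. Distribute its surviving neighbors among the corresponding sets $T_{g,i}$, at most $t$ per set. These sets are disjoint, so they extend to a partition of $[n]$ into sets of size $t$. All remaining indices, including those of overloaded groups, use their group's spare label.

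Since $\psi\ge0$, averaging over the $v_{g,i}$ gives a configuration with gain at least $\frac7{16}\bar\psi W_J$. The two gains differ by $\Omega(R^{z-1}nm/h^2)$, which implies (4). ∎

**Boundary cases.** We first show that $k/2$ points can always be forced. Arrange $k+1$ points in far-apart pairs, with at most one singleton. Serving any one pair by its midpoint, and every other point by itself, is a local minimum. Only that pair has positive cost, so $S$ must meet every pair.

This proves Theorem 1.2 when $R_{\max}=O(\Lambda^4)$, since then $\Phi\le k\varepsilon^{-z-2}=\widetilde O(k)$. That case includes $\varepsilon>1/2$. It also includes bounded $k$, by the hypothesis on $k$.

Otherwise, $k\ge\log^{4z+5}(2/\varepsilon)$ is large. We may then assume that both $R_{\max}$ and $k^{1/(z+1)}$ exceed $\Lambda^4$ by any desired constant factor. Let $c_2>0$ be a small constant.

**Small errors: $k\le\varepsilon^{-z-1}$.** Take
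$$R=\lfloor\min\{c_2k^{1/(z+1)},R_{\max}\}\rfloor,\qquad t=4R,\qquad b=2,\qquad G=m/2.$$
Then (2) holds and $R=\widetilde\Theta(k^{1/(z+1)})$. Proposition 2.6 gives
$$|S|\gtrsim kR^{z-1}R_{\max}^2=\widetilde\Omega(k^{2z/(z+1)}\varepsilon^{-2}).$$

**Larger errors: $k\ge\varepsilon^{-z-1}$.** Take $R=\lfloor R_{\max}\rfloor$. Let $b$ be the largest power of four not exceeding $c_2\min\{(k/R^{z+1})^{2/3},R^2\}$. Both terms grow with $\Lambda$, so $4^7\le b\le m$.

Set $t=4R\sqrt b$ and $G=16m/b$. Then $Gt^2=256mR^2$, $t\le R^2/9$, and $nB\le8b^{3/2}R^{z+1}\le8c_2^{3/2}k$. So (2) holds, and Proposition 2.7 gives
$$|S|\gtrsim kR^{z+1}\sqrt b=\widetilde\Omega\bigl(\min\{k^{4/3}\varepsilon^{-2(z+1)/3},\,k\varepsilon^{-z-2}\}\bigr).$$
All weights are rational, so scaling makes them integers. This proves Theorem 1.2. ∎

### 2.4 Proofs of Lemmas 2.1 and 2.5

*Proof of Lemma 2.1.* Let $Q=\lceil\eta^{-3}\rceil$, and let $r$ be the least even integer above $2\Lambda\log_2(Q+1)+2$. Draw the $x_s$ independently and uniformly from $\mathcal U_r$.

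The supports in a fixed nonempty subfamily have empty symmetric difference with probability at most $1/\binom{2r}r\le2^{-r}$. There are at most $(Q+1)^{2\Lambda}$ subfamilies of size at most $2\Lambda$. So with probability at least $3/4$, the supports are distinct and (ii) holds.

For (i), fix $v$, a value $\tau$, and a coordinate of $\mathbf 1[\langle x,v\rangle=\tau]\,(1,x)$. Apply Hoeffding's inequality with deviation $\eta/(2r+1)^2$. The total failure probability is at most
$$2\cdot4^r(2r+1)^2\exp\bigl(-Q\eta^2/(2(2r+1)^4)\bigr)<1/4,$$
because $Q\eta^2\ge k^4/\varepsilon$ and $r=O(\Lambda^2)$. Summing the deviations over values and coordinates gives (i). ∎

*Proof of Lemma 2.5.* Let $A=zPD^{z-2}/K\gtrsim R^{z-1}/h^2$. Taylor's theorem gives
$$\psi(\tau)=A\bigl[(\tau+1)_++O(1/R)\bigr].$$
For every $s$, the variable $\langle x_s,v\rangle$ is a sum of $r$ independent signs. Hence $\bar\psi=\mathbb E\psi(\langle x_s,v\rangle)\gtrsim A$.

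For $s\ne s'$, the support of $x_{s'}$ has a coordinate outside that of $x_s$. So $\mathbb E[\psi(\langle x_s,v\rangle)\chi_{s'}]=0$. For $s=s'$, call this expectation $\hat\psi$.

Write $r=2a$. Applying the identity $\sum_{i\le j}(-1)^i\binom Ni=(-1)^j\binom{N-1}j$ twice gives
$$\sum_{i\le a}(-1)^i\binom ri(r-2i+1)=(-1)^a\left[\binom{r-1}a-2\binom{r-2}{a-1}\right]=\frac{(-1)^{a+1}}a\binom{r-2}{a-1}.$$
Dividing by $2^r$ and using $R\ge C_0h^2$, we obtain $|\hat\psi|\gtrsim Ar^{-3/2}$.

Drop the indices $j,\ell$. Put $\tilde F=F-\mathbb EF$ and $Z=\sum_sw(s)\chi_s$. By Lemma 2.1(ii) and Khintchine's inequality, $\|Z\|_{2\Lambda}\le\sqrt{2\Lambda}\,\|w\|_2$. Hölder's inequality gives
$$|\hat\psi|\,\|w\|_2^2=|\mathbb E\tilde FZ|\le\|\tilde F\|_1^{1-1/(2\Lambda)}\,\|\tilde F\|_\infty^{1/(2\Lambda)}\,\sqrt{2\Lambda}\,\|w\|_2 .$$
Moreover, $\|\tilde F\|_\infty\lesssim Ar\sqrt q\,\|w\|_2$ and $(rq\Lambda)^{1/\Lambda}=O(1)$. Therefore
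$$\|\tilde F\|_1\gtrsim Ar^{-3/2}\Lambda^{-1/2}\|w\|_2\ge Ah^{-2}W/\sqrt q.\qquad∎$$

## 3 Upper bound for stationary center sets

This section proves Theorem 1.3, with notation independent of Section 2. We prove the theorem with error $O(\Lambda^3\varepsilon)$. Rescaling $\varepsilon$ then costs only polylogarithmic factors. We may assume that $1/\varepsilon\ge8$ is a power of two.

### 3.1 Coreset construction

Let $A=\{a_j\}$ be an optimal solution, with cost $V$ and nonempty clusters $P_j$ of masses $M_j$. We call the $a_j$ *anchors*. If $V=0$, return $X$.

> **Algorithm 1 (Sensitivity sampling).**
> 1. For $p\in P_j$, round $\max\{\|p-a_j\|,(V/(kM_j))^{1/z}\}$ up to a power of two. Call the result the *radius* $r_p$.
> 2. Set $W=\sum_pu_pr_p^z\asymp V$ and $\mu(p)=u_pr_p^z/W$.
> 3. Draw $N=\lceil C_1\Lambda\Phi\rceil$ independent samples from $\mu$, for a large constant $C_1$. A draw of $p$ gets weight $W/(Nr_p^z)$.

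Let $\nu_S$ be the empirical distribution of the draws. For a distribution $\pi$, write $\pi f$ for the mean of $f$.

Each draw contributes $O(kM_j/N)$ to the estimated mass of $P_j$, and $\Phi\ge k\varepsilon^{-2}$. By a Chernoff bound, all cluster masses are preserved within $1\pm\varepsilon$ with probability at least $0.99$. Call this the *mass event*.

For a query $C$ and $p\in P_j$, define
$$x(p)=d(p,C)/r_p,\qquad\delta(p)=d(a_j,C)/r_p,\qquad\kappa=\mu(x^z)=\mathrm{cost}(X,C)/W\gtrsim1 .$$
Then $|x-\delta|\le1$ and $\mathrm{cost}(S,C)=W\nu_S(x^z)$. The triangle inequality gives $\sum_jM_jd^z(a_j,C)\lesssim\kappa W$. Hence
$$\mu(\delta^z)\lesssim\kappa,\qquad\sum_j\max_{p\in P_j}\delta(p)^z\lesssim k\kappa.\tag5$$

Define the *types* $E_8=\{\delta\le8\}$ and $E_R=\{R/2<\delta\le R\}$, for $R=16,32,\dots,1/\varepsilon$. For $R\ge16$, we have $R/4\le x\le2R$ on $E_R$, and the points of $E_R\cap P_j$ all have the same radius. By (5), $E_R$ meets $O(k\kappa/R^z)$ clusters.

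### 3.2 Error analysis

**A ghost sample.** Generate $S$ in two stages. First draw a list $Y$ of $M=N^{10}$ independent points from $\mu$. Then choose $N$ positions uniformly without replacement. We treat repeated points as distinct. Let $\nu$ be uniform on $Y$, and let $Z=Y\cup A$. Note that $\log|Z|\lesssim\Lambda$.

Call a center $c$ *$\rho$-supported* if some probability vector $\lambda$ on $Z$ satisfies
$$\sum_y\lambda_y\|y-c\|\le\rho,\qquad\Bigl\|\sum_y\lambda_yy-c\Bigr\|\le\rho/N.$$
We allow $\rho=\infty$. For a nearest-center assignment $i(\cdot)$, define the *force* on $c_i$ by
$$\phi_i(p)=\mathbf 1[i(p)=i]\;x(p)^z\,\frac{p-c_i}{\|p-c_i\|^2}\qquad(p\ne c_i).$$

**Lemma 3.1 (Equilibrium gives support).** Let $\pi\in\{\nu,\nu_S\}$. Suppose that $\pi(x^z)\le2\kappa$ and
$$d(c_i,A)\,\|\pi\phi_i\|\le\kappa/(kN^2)\qquad\text{whenever }c_i\notin Z.\tag6$$
Then each $c_i$ is $\rho_i$-supported, for numbers $\rho_i$ such that, for all types $R\ge16$ and all $L>0$,
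$$\pi\{p\in E_R:\rho_{i(p)}>Lr_p\}\lesssim\kappa R^{2-z}/L^2.\tag7$$

*Proof.* Put $\rho_i=0$ if $c_i\in Z$. Otherwise, let $T_i$ and $K_i$ be the $\pi$-integrals of $x^z$ and of $x^z/\|p-c_i\|^2$ over the cell of $c_i$. Set $\rho_i^2=(T_i+\kappa/k)/K_i$, which is infinite if the cell has measure zero.

If $\rho_i\ge Nd(c_i,A)$, take $\lambda$ to be the point mass at the nearest anchor. Otherwise, take $\lambda$ proportional to $\pi\cdot x^z/\|p-c_i\|^2$ on the cell. Its mean distance to $c_i$ is at most $\sqrt{T_i/K_i}\le\rho_i$. Its mean differs from $c_i$ by
$$\frac{\|\pi\phi_i\|}{K_i}\le\frac{\rho_i^2}{N^2d(c_i,A)}\le\frac{\rho_i}N.$$

Finally, the integral of $x^{z-2}(\rho_{i(p)}/r_p)^2$ over $E_R$ is at most $\sum_i(T_i+\kappa/k)\le3\kappa$. Since $x\asymp R$ on $E_R$, Markov's inequality gives (7). ∎

**Covering the queries.** Fix $Y$ and a type $R$, and write $E=E_R\cap Y$. Consider all queries, each equipped with numbers $\rho_i$ such that $c_i$ is $\rho_i$-supported. Define
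$$x_L(p)=\min\Bigl\{\delta(p)+1,\ \min_{i:\,\rho_i\le Lr_p}\frac{\|p-c_i\|}{r_p}\Bigr\},\qquad F_L=\mathbf 1_E\,\frac{x_L^z-\delta^z}{R^{z-1}} .$$
For $L=\infty$ all centers are admitted, so $x_\infty=x$. Always $|x_L-\delta|\le1$ and $|F_L|\lesssim1$.

**Lemma 3.2 (Short descriptions).** Let $\varepsilon\le\gamma\le1$. Given $Y$, the anchors, the clusters, and the radii, $O(H(\gamma))$ bits determine $E$ exactly, and determine $\delta$, $x_L$, and $F_L$ on $E$ to additive error $\gamma$. Here one may take:

- (i) $H(\gamma)=k\Lambda R^2\gamma^{-2}$, for $L=\infty$;
- (ii) $H(\gamma)=k\Lambda(n+\gamma^{-2})$, for $L=\infty$ and $R\ge16$, if $E$ meets $n$ clusters;
- (iii) $H(\gamma)=k\Lambda L/\gamma$, for $16\le R\le L\le N$.

Parts (i) and (ii) are versions of known covers [CLSSS22, HLW24]. Part (iii) is where stationarity helps.

*Proof.* It suffices to obtain error $O(\gamma)$ for $\delta$ and $x_L$, since the argument also applies to constant multiples of $\gamma$. For every cluster meeting $E$, record the least radius $r$ in $E\cap P_j$, and record $d(a_j,C)$ within $\gamma r$. This determines $E$ and approximates $\delta$, using $O(k\Lambda)$ bits.

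For each center $c$, record the least radius $r_*$ of a point $p\in E$ at which $c$ is admitted and $\|p-c\|<(\delta(p)+1)r_p$. Discard $c$ if there is no such point. In the definition of $x_L(p)$, we may now use exactly the centers with $r_*\le r_p$. It remains to approximate $d=\|p-c\|$, capped at $(\delta(p)+1)r_p$, for these pairs.

Record a point $b\in Z$ nearest to $c$, and let $\beta=\|c-b\|\le2Rr_*$. For $y\in Z$, we have $\beta\le\|y-c\|$ and $\|y-b\|\le2\|y-c\|$. Also,
$$d^2=\|p-b\|^2-2\langle p-b,c-b\rangle+\beta^2.\tag8$$
We apply Lemma A.1 to the differences of points of $Z$. Each of its steps costs $O(\Lambda)$ bits.

(i) If $\beta\le\gamma r_*$, replace $c$ by $b$. Otherwise, record $\tilde\beta\in[\beta,(1+\gamma/R)\beta]$, and run Lemma A.1 from $b$ with step $\gamma\tilde\beta/R$. This takes at most $R^2\gamma^{-2}$ steps. By (8), it gives $d$ to relative error $O(\gamma/R)$, which suffices after capping.

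(ii) Run Lemma A.1 from $b$ with step $\gamma Rr_*$. After $O(\gamma^{-2})$ steps, we obtain $\tilde c$ such that, for $p\in P_j$ with $r_p\ge r_*$,
$$d^2=\|p-a_j\|^2+2\langle p-a_j,a_j-\tilde c\rangle+\|a_j-c\|^2\pm2\gamma Rr_p^2.\tag9$$
For each of the $n$ clusters, let $r$ be its radius in $E$. Either record that $\|a_j-c\|>2Rr$, in which case the cap applies, or record $\|a_j-c\|^2$ within $\gamma r^2$. Since $d\ge Rr_p/4$, equation (9) gives $d$ within $O(\gamma r_p)$.

(iii) The center $c$ is $Lr_*$-supported by some $\lambda$. Let $\bar c$ be the mean of $\lambda$. Since $\sum_y\lambda_y\|y-b\|\le2Lr_*$, we can write $\bar c-b=2Lr_*\,\mathbb E\xi$. Here the random vector $\xi$ is either zero or a unit vector $(y-b)/\|y-b\|$.

Let $t=\lceil L/\gamma\rceil\lesssim N^2$. A variance computation shows that some average of $t$ values of $\xi$ is within $t^{-1/2}$ of $\mathbb E\xi$. Recording these values gives a point within $O(Lr_*/\sqrt t)$ of $c$.

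Run Lemma A.1 from this point with step $\gamma r_*$. It takes $O(L^2/(t\gamma^2))=O(t)$ steps. Also record $\beta^2$ within $\gamma r_*^2$. Now (8) gives $d^2$ within $O(\gamma r_*d)$, and hence $d$ within $O(\gamma r_*)$. ∎

**Two concentration bounds.** Put $\gamma_0=\varepsilon R$. Sums over $\gamma$ run over the powers of two in $[\gamma_0,1]$. In the next two lemmas, $Y$ is fixed and $S$ is random.

**Lemma 3.3 (Chaining on the support).** Let $\mathcal G$ be a class of functions on $Y$ bounded by $O(1)$. Suppose it has sup-norm $\gamma$-covers of size $2^{O(H(\gamma))}$, where $H\ge\Lambda$ is nonincreasing. With probability at least $1-1/M$, every $g\in\mathcal G$ satisfies
$$|\nu_Sg-\nu g|\lesssim\gamma_0\,(\nu+\nu_S)(\operatorname{supp}g)+\sum_\gamma\gamma\left(\sqrt{\frac{sH(\gamma)}N}+\frac{H(\gamma)}N\right),\tag{10}$$
where $s=\min\{\nu(\operatorname{supp}g),\nu_S(\operatorname{supp}g)\}$.

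*Proof.* Take a $\gamma$-approximation of $g$ from the cover, and set its entries of absolute value at most $\gamma$ to zero. The result $g_\gamma$ is within $2\gamma$ of $g$ and vanishes outside $\operatorname{supp}g$. Put $g_2=0$.

There are $2^{O(H(\gamma))}$ possible increments $g_\gamma-g_{2\gamma}$, each bounded by $O(\gamma)$. Apply Lemma A.2 and a union bound to each increment and to the indicator of its support $U$. The bound for the indicator gives $\nu(U)\lesssim s+H(\gamma)/N$. The bound for the increment then gives the summand in (10). The remainder $g-g_{\gamma_0}$ gives the first term. ∎

**Lemma 3.4 (Unions of prefixes).** Fix $\ell$ linear orders on subsets of $Y$, and let $H\ge1$. With probability at least $1-Me^{-H}$, every union $U$ of prefixes of these orders satisfies
$$\nu_S(U)\lesssim\nu(U)+\sqrt{\ell\,\nu(U)/N}+H/N.$$

A direct union bound would add a term of order $\ell/N$, which is too large for our purpose.

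*Proof.* Fix $u\in[M]$. Put $\bar u=Nu/M$ and $t=\lceil C_2(\bar u+\sqrt{\ell\bar u})+H\rceil$, for a large constant $C_2$.

For nonnegative integers with $t_1+\dots+t_\ell=t$, consider the following exploration. Process the orders in turn. In order $i$, reveal whether successive unrevealed elements belong to $S$, until $t_i$ new sample points have been found or the order ends.

Each choice depends only on earlier answers. So the sample count among the first $u$ revealed elements is dominated by a hypergeometric variable. It reaches $t$ with probability at most $\binom ut(N/M)^t\le(e\bar u/t)^t$. There are at most $(e(\ell+t)/t)^t$ vectors $(t_i)$. The probability that some exploration finds $t$ samples within $u$ steps is therefore at most
$$\bigl(e^2(\ell+t)\bar u/t^2\bigr)^t\le e^{-H}.$$

Now suppose a union of prefixes has size $u$ and contains at least $t$ samples. Let $t_i$ count the samples in prefix $i$ that lie in no earlier prefix, truncating when the total reaches $t$. By induction on $i$, this exploration stays inside the union and finds $t$ samples. A union bound over $u$ finishes the proof. ∎

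**Lemma 3.5 (Centers with large support parameter).** Fix $16\le R\le L\le N$. With probability at least $1-1/M$, the following holds for every query. If $E$ meets $n$ clusters and $s=\nu\{p\in E:x(p)<x_L(p)\}$, then
$$\nu_S(F_L-F_\infty)\lesssim\gamma_0\nu_S(E)+s+\sqrt{kns/N}+\Lambda^2k(L+1/\gamma_0)/N.$$

*Proof.* Let $U_\gamma=\{p\in E:x_L(p)-x(p)>\gamma\}$. For each dyadic $\gamma$, use Lemma 3.2(iii) to record $E$ and an approximation $\tilde x$ of $x_L$ with error $\gamma/8$. For each center, also record $r_*$ and $\tilde c$ from the proof of part (ii), at accuracy $\gamma/100$. Do not record the distances $\|a_j-c\|$. The description has $H=O(k\Lambda(L/\gamma+\gamma^{-2}))$ bits.

Take a center $c$ and a cluster $P_j$ whose radius $r$ in $E$ is at least $r_*$. Order $E\cap P_j$ by the score
$$\|p-a_j\|^2+2\langle p-a_j,a_j-\tilde c\rangle-r^2(\tilde x(p)-\gamma/2)^2.$$
These at most $kn$ orders depend only on the description.

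Consider the prefix of scores below $-\|a_j-c\|^2$. By (9) and $\|p-c\|\ge Rr/4$, it contains every $p$ with $\|p-c\|/r<x_L(p)-\gamma$. It contains no $p$ with $\|p-c\|/r\ge x_L(p)$. So the union of these prefixes contains $U_\gamma$ and is contained in $U_0$.

Lemma 3.4, with a union bound over descriptions and over $\gamma$, gives
$$\nu_S(U_\gamma)\lesssim s+\sqrt{kns/N}+H/N.$$
The claim follows from $F_L-F_\infty\lesssim\gamma_0\mathbf 1_E+\sum_\gamma\gamma\mathbf 1_{U_\gamma}$. ∎

### 3.3 Proof of Theorem 1.3

**Error for one type.** Assume the mass event. Also assume the conclusions of Lemmas 3.3 and 3.5 for the $O(\Lambda(k+\Lambda))$ classes used below. Call this the *concentration event*. For every $Y$, it has probability at least $0.99$.

Let $C$ satisfy $\nu(x^z)\le2\kappa$ and the hypotheses of Lemma 3.1 for some $\pi$. Fix a type $R$, and set
$$a=\kappa/R^z,\qquad\tau=\gamma_0a=\varepsilon\kappa R^{1-z},\qquad\theta=R^{z-1}\varepsilon^{-2}.$$
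By (5) and the mass event, $(\nu+\nu_S)(E)\lesssim a$, and $E$ meets $n\lesssim ka$ clusters. In particular, the first term of (10) is $O(\tau)$. We claim that
$$|(\nu-\nu_S)F_\infty|\lesssim\Lambda^2\tau\ \text{ if }\pi=\nu,\qquad(\nu-\nu_S)F_\infty\lesssim\Lambda^2\tau\ \text{ if }\pi=\nu_S.\tag{11}$$

*Case 1: $R=8$ or $k\ge\varepsilon^{-z-4}$.* Here $\Phi\gtrsim kR^z\varepsilon^{-2}$. With Lemma 3.2(i), each summand of (10) is at most a constant times
$$\sqrt{akR^2/\Phi}+kR^2/(\gamma_0\Phi)\lesssim\tau.$$

*Case 2: $R\ge16$, $k\le\varepsilon^{-z-1}$, and $R\ge k^{1/(z+1)}$.* Here $\Phi\ge k^2/\gamma_0^2$. Apply Lemma 3.2(ii) separately for each $n\in[k]$, using $H(\gamma)\le2k\Lambda n\gamma^{-2}$. Each summand is at most a constant times
$$ka/\sqrt\Phi+k^2a/(\gamma_0\Phi)\lesssim\tau.$$

*Case 3: all remaining parameters.* We first check that
$$\Phi\ge k\theta,\qquad\Phi^3\ge k^4\theta^2.\tag{12}$$
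If $k\le\varepsilon^{-z-1}$, then $R<k^{1/(z+1)}$ gives the first inequality, and $\Phi\ge k^2$ then gives the second. Otherwise, both follow from $\theta\le\varepsilon^{-z-1}\le k$.

Round $\Phi/(k\varepsilon\theta)$ up to a power of two $L_*$. By (12), $R\le1/\varepsilon\le L_*\le N$. Summing over powers of two $L$, write
$$F_\infty=F_R+\sum_{R<L\le L_*}(F_L-F_{L/2})-g_*,\qquad g_*=F_{L_*}-F_\infty\ge0.$$

If the assigned center of $p$ is admitted at threshold $L/2$, then $F_L(p)=F_{L/2}(p)$. By (7), the term with index $L$ therefore has support of $\pi$-measure $O(\kappa R^{2-z}/L^2)$. This also holds for $F_R$, with $L=R$. By Lemma 3.2(iii), each summand of (10) is at most a constant times
$$\sqrt{\frac{\kappa R^{2-z}k}{L\Phi}}+\frac{kL}\Phi\lesssim\sqrt{\frac{\kappa R^{1-z}}\theta}+\frac1{\varepsilon\theta}\lesssim\tau.$$
Hence $|(\nu-\nu_S)F_{L_*}|\lesssim\Lambda^2\tau$.

By (7), the support of $g_*$ has $\pi$-measure $s\lesssim\kappa R^{2-z}/L_*^2\le\tau$. Thus $\pi g_*\lesssim\tau$. For $\pi=\nu_S$, this proves (11), because $\nu g_*\ge0$.

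For $\pi=\nu$, we also need to bound $\nu_Sg_*$. By (12),
$$\sqrt{\frac{kns}N}\lesssim\frac{\kappa kR^{1-z}}{L_*\sqrt\Phi}\le\tau\,\frac{k^2\theta}{\Phi^{3/2}}\le\tau.$$
Since $1/\gamma_0\le L_*$ and $kL_*/\Phi\lesssim\tau$, Lemma 3.5 gives $\nu_Sg_*\lesssim\Lambda\tau$. This proves (11).

**Uniform coreset guarantee.** Write $x^z=\delta^z+f+f'$, where $f=\mathbf 1[\delta\le1/\varepsilon]\,(x^z-\delta^z)$. Then $|f'|\lesssim\varepsilon\delta^z$. On the mass event, $\delta^z$ and $f'$ contribute $O(\varepsilon\kappa)$ to $|(\mu-\nu_S)x^z|$. On $Y$, the function $f$ is the sum of $R^{z-1}F_\infty$ over the $O(\Lambda)$ types.

Call $S$ *bad* if the mass event holds and, for a large constant $C_3$, one of the following occurs:

- (a) some $C$ stationary for $X$ has $|(\mu-\nu_S)x^z|>C_3\Lambda^3\varepsilon\kappa$;
- (b) some $C$ stationary for $S$ has $(\mu-\nu_S)x^z>C_3\Lambda^3\varepsilon\kappa$.

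For each bad $S$, fix one such $C$ and its assignment. In case (a), optimality of each center gives $\mu\phi_i=0$. If $c_i\in X$, we define $\phi_i(c_i)$ using the subgradient that certifies optimality; it is zero for $z>1$. In case (b), $\nu_S\phi_i=0$ whenever $c_i\notin Z$, and $\nu_S(x^z)\le\kappa$.

Since $d(c_i,A)\le\|p-c_i\|+r_p$, inequality (5) bounds $x^z$, $|f|$, and $d(c_i,A)\|\phi_i\|$ pointwise by $O(k\kappa)$. Given $S$, the other $M-N$ points of $Y$ are independent samples from $\mu$. Recall that $M=N^{10}$. By Chebyshev's inequality, with conditional probability at least $1/2$, the $\nu$-means of $x^z$, $f$, and all $d(c_i,A)\phi_i$ are within $\kappa/(kN^2)$ of their $\mu$-means.

When this happens, Lemma 3.1 applies with $\pi=\nu$ in case (a), and with $\pi=\nu_S$ in case (b). If the concentration event also held, summing (11) over the types would contradict the choice of $C$. Therefore $\frac12\Pr[S\text{ is bad}]\le0.01$.

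With probability at least $0.97$, the mass event holds and $S$ is not bad. Rescaling $\varepsilon$ proves both parts of Theorem 1.3. ∎

## Appendix A: Auxiliary results

**Lemma A.1 (Perceptron correction).** Let $U$ be a finite set of nonzero vectors, let $s>0$, and let $c,c'$ be points. By adding at most $\|c-c'\|^2/s^2$ vectors of the form $\pm su/\|u\|$, with $u\in U$, to $c'$, one can reach a point $\tilde c$ with $|\langle u,c-\tilde c\rangle|\le s\|u\|$ for all $u\in U$.

*Proof.* While some $u$ violates the inequality, take the step $\pm su/\|u\|$ that points toward $c$. Each step reduces the squared distance to $c$ by more than $s^2$. ∎

**Lemma A.2 (Bernstein's inequality).** Let $S$ be a uniform $N$-subset of $Y$. Let $g$ vanish outside $U$, with $|g|\le\gamma$. For every $H>0$, with probability at least $1-2e^{-H}$,
$$|\nu_Sg-\nu g|\lesssim\gamma\bigl(\sqrt{\nu(U)H/N}+H/N\bigr).$$
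The usual bound for independent samples applies without replacement by [Hoe63, Theorem 4].
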